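\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Memorization in Single Layer Autoencoders:\\ A Short Geometric Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterized autoencoders tend to learn maps that concentrate around their training examples. For a single nonlinear layer, Radhakrishnan, Yang, Belkin and Uhler explain this by a convergence theorem: gradient descent from zero, with an adaptive learning rate, solves a linear system determined by the examples. We give a short geometric proof. Each gradient step is an average of moves toward hyperplanes that contain the minimum norm solution, and no move goes as far as a reflection. Hence each step brings the weights closer to that solution. We also make explicit two conditions that the original theorem leaves tacit, namely solvability of the linear system and control of the update outside a certain interval, and we show that the theorem is false if either is dropped.
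\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and the training algorithm decides which fit is obtained. Radhakrishnan, Yang, Belkin and Uhler~\cite{RYBU} studied this choice for autoencoders and found a bias toward the training examples, which they called \emph{memorization}. Their main theorem \cite[Theorem~1]{RYBU} concerns a single layer $x \mapsto \phi(Ax)$ with an element-wise activation $\phi$, trained on $x^{(1)}, \dots, x^{(n)} \in \R^d$ by solving
\begin{equation}
\label{eq:loss}
\min_{A \in \R^{d \times d}} \; \frac12 \sum\nolimits_{i=1}^n \|\phi(Ax^{(i)}) - x^{(i)}\|^2 .
\end{equation}
It asserts that, for $n<d$ and under Assumption~\ref{ass} below, gradient descent from zero with a particular adaptive learning rate converges to a solution of the linear system
\begin{equation}
\label{eq:system}
Ax^{(i)} = \phi^{-1}(x^{(i)}), \qquad 1 \le i \le n .
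\end{equation}
Their proof compares the iterates, entry by entry, with those of an auxiliary linear regression, using a two-part induction and a least upper bound argument. In this paper we replace that comparison by one geometric observation, with the following results:
\begin{enumerate}
\item Convergence follows from Pythagoras' theorem, the triangle inequality and compactness. The same argument identifies the limit as the minimum norm solution of~\eqref{eq:system} (see Section~\ref{sec:main}).
\item Read literally, the original statement is false: \eqref{eq:system} may have no solution, and the iteration may leave the interval on which Assumption~\ref{ass} describes $\phi$. Our statement covers the setting in which the original proof operates, with its whole range of learning rates, and also treats iterations that leave the interval (see Sections~\ref{sec:main} and~\ref{sec:robust}).
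\item The proof applies equally to a constant learning rate (see Section~\ref{sec:robust}).
\end{enumerate}
\textbf{The activation affects only how far each example moves the weights toward its hyperplane, and any distance short of a reflection is harmless.}

The ingredients are classical. Averaging reflections in hyperplanes is Cimmino's method~\cite{Cimmino}, moves short of a reflection are the relaxations of~\cite{Agmon, MS}, and our compactness step is the usual one for paracontractions~\cite{EKN}. Combettes and Woodstock~\cite{CW} solve nonlinear equations by averaging firmly nonexpansive maps, one for each equation. Our contribution is to see that the learning rate of~\cite{RYBU} produces an admissible relaxation. No result from these papers is needed in the proofs.

In the learning literature, the closest algorithm is the GLM-tron~\cite{KKKS}, of which the update in~\cite{RYBU} is a weighted version. Its analysis also tracks the distance to a solution, by expanding the squared distance and bounding the terms with a global Lipschitz constant. Along these lines, \cite{BTS} proves that the training error tends to zero and separately identifies the limit, assuming it exists. For ordinary gradient descent, \cite[Section~4.1]{OS} proves geometric convergence to the nearest solution when $\phi'$ lies between two positive constants, and \cite{VS} identifies the limit of gradient flow, assuming convergence to zero loss. The arguments of~\cite{KKKS, BTS, OS} can be adapted to give case~(i) of our theorem. Ours gives no rate of convergence, but it needs no quantitative descent inequality, summation of errors or eigenvalue bound. It also yields the explicit range of learning rates in~\cite{RYBU}, which involves no Lipschitz constant.

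\section{Memorization through Moves toward Hyperplanes}
\label{sec:main}

\textbf{Linear setting.} Let $V = \spn(x^{(1)}, \dots, x^{(n)})$, and suppose that a linear system prescribing the vectors $Ax^{(i)}$ has a solution. Projecting each of its rows orthogonally onto $V$ gives a solution $A^*$ with rows in $V$. Any other solution differs from $A^*$ by a matrix with rows in $V^\perp$, so $A^*$ is the solution of minimum Frobenius norm. Geometrically, each row of $A^*$ is the point at which $n$ hyperplanes with normals $x^{(i)}$ meet inside $V$.

\medskip
\noindent\textbf{Nonlinear setting.} Let $\phi : \R \to \R$ be continuous, with all entries $x^{(i)}_j$ in its range, and let $\phi^{-1}(y)$ denote a preimage of $y$ of least absolute value. From now on $A^*$ refers to the system~\eqref{eq:system}. The rows of $A$ are trained independently, so we fix a row index $j$, call the row $a$, and write
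\[
y_i = x^{(i)}_j, \qquad z_i = \phi^{-1}(y_i).
\]
Let $m$ be a $z_i$ of largest absolute value, and let $J$ be the closed interval between $0$ and $m$. The hypothesis of~\cite{RYBU} is the following.

\begin{assumption}
\label{ass}
In every row:
\begin{enumerate}
\item[(a)] $0 < y_i < 1$ for all $i$;
\item[(b)] all $y_i$ lie strictly on the same side of $\phi(0)$;
\item[(c)] if $m>0$, then on $J$ the function $\phi$ is strictly concave and increasing, or strictly convex and decreasing; if $m<0$, then on $J$ it is strictly convex and increasing, or strictly concave and decreasing.
\end{enumerate}
\end{assumption}

Let $s_i = (y_i - \phi(0))/z_i$ be the slope of the chord of $\phi$ from $0$ to $z_i$. The algorithm of \cite[Supplementary Material~B]{RYBU} gives example $i$ the learning rate\footnote{In~\cite{RYBU}, $s_i$ is defined as the chord slope but then used as its negative. We take the sign that makes the learning rate positive, as intended there.} $\gamma / \big(s_i\, \phi'(\ip{a}{x^{(i)}})\big)$. The derivative cancels against the one in the gradient of~\eqref{eq:loss}, and the iteration becomes
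\begin{equation}
\label{eq:update}
a^{(0)} = 0, \qquad a^{(t+1)} = a^{(t)} - \gamma \sum_{i=1}^n r_i\big(\ip{a^{(t)}}{x^{(i)}}\big)\, x^{(i)},
\end{equation}
with the residuals
\begin{equation}
\label{eq:residual}
r_i(u) = \frac{\phi(u) - y_i}{s_i}.
\end{equation}
The original proof takes $\gamma < 1/(nLd)$ for a data-dependent constant $L \ge 1$. This is contained in the range $\gamma \le 1/(nd)$ used below.

Assumption~\ref{ass}(c) describes $\phi$ only on $J$, and the original proof operates with all $z_i$ and all pre-activations $\ip{a^{(t)}}{x^{(i)}}$ in $J$. The pre-activations can in fact leave $J$ (Example~\ref{ex:leave}). One must therefore either know something about $\phi$ outside $J$ or specify the update there. We treat both options, using the following rule for the second.

\begin{definition}[Chord continuation]
In~\eqref{eq:residual}, replace $\phi$ outside $J$ by the line through $(0, \phi(0))$ and $(m, \phi(m))$. In the degenerate case $z_i \notin J$, which cannot occur for injective $\phi$, use $r_i(u) = u - z_i$.
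\end{definition}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass} hold, and let~\eqref{eq:system} have a solution. Then the matrices with rows given by \eqref{eq:update} and~\eqref{eq:residual} converge to $A^*$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\phi$ is differentiable and strictly monotone, and $\gamma>0$ is sufficiently small;
\item[(ii)] $0 < \gamma \le 1/(nd)$, and the chord continuation is used;
\item[(iii)] $0 < \gamma \le 1/(nd)$, and $\phi$ is the sigmoid, $\tanh$, or any other strictly increasing function that is concave on $[0,\infty)$ and has $\phi - \phi(0)$ odd.
\end{enumerate}
\end{theorem}

Solvability is the weakest possible hypothesis, since the conclusion implies it. It holds for linearly independent examples, and the original proof uses it as though it followed from $n<d$. We do not need $n<d$.

Case~(i) includes every activation for which the adaptive learning rate is defined at all weights: then $\phi'$ exists and never vanishes, so $\phi$ is strictly monotone by Rolle's theorem. Case~(ii) asks nothing more of $\phi$ than Assumption~\ref{ass}. When the $z_i$ and the pre-activations lie in $J$, as the original proof supposes, the continuation is never invoked and (ii) applies to the unmodified algorithm. Case~(iii) covers the unmodified algorithm for the two activations named in~\cite{RYBU}, wherever the iterates go.

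Supplementary Material~\ref{app:proof} contains the whole proof. Memorization is an immediate consequence; we state it using a notion from~\cite{RYBU}.

\begin{definition}[$\phi$-span]
Let $W = \spn\big(\phi^{-1}(x^{(1)}), \dots, \phi^{-1}(x^{(n)})\big)$. The $\phi$-span of the training examples is the set $\phi(W)$.
\end{definition}

\begin{corollary}[Memorization]
In each case of Theorem~\ref{thm:main}, the trained autoencoder $x \mapsto \phi(A^*x)$ fixes every training example, and its image is exactly their $\phi$-span. Moreover, $\rank A^* = \dim W \le \dim V$.
\end{corollary}

\begin{proof}
Applying $\phi$ to~\eqref{eq:system} shows that the examples are fixed. The matrix $A^*$ vanishes on $V^\perp$ because its rows lie in $V$, and it maps $V$ onto $W$ by~\eqref{eq:system}. Hence $A^*\R^d = A^*V = W$.
\end{proof}

\section{Robustness of the Convergence Theorem}
\label{sec:robust}

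\textbf{Necessity of the qualifications.} Supplementary Material~\ref{app:examples} gives examples with $n=2$ and $d=3$, all satisfying Assumption~\ref{ass}, that account for each restriction we have added to the statements in~\cite{RYBU}. The system~\eqref{eq:system} can be unsolvable (Example~\ref{ex:solvable}). If $\phi$ is unrestricted outside $J$, the unmodified algorithm can fail for every $\gamma>0$, even on linearly independent examples (Example~\ref{ex:leave}). Even if $\phi'>0$ everywhere, it can diverge with $\gamma < 1/(nLd)$, so the threshold in case~(i) must depend on $\phi$ outside $J$ (Example~\ref{ex:step}). Finally, the equality $\rank A^* = \dim V$ in the corollary of~\cite{RYBU} can fail (Example~\ref{ex:rank}).

\medskip
\noindent\textbf{Effect of the learning rate.} On the basis of experiments, the authors of~\cite{RYBU} expected that adaptivity could be dispensed with. Results of this kind appear in~\cite{OS, BTS} under global bounds on $\phi'$. Our argument gives the following version, which does not use Assumption~\ref{ass}.

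\begin{theorem}
\label{thm:constant}
Let $\phi$ be continuously differentiable with $\phi' \ne 0$ everywhere, and let~\eqref{eq:system} have a solution. Then gradient descent on~\eqref{eq:loss}, started at zero with any sufficiently small constant learning rate, converges to $A^*$.
\end{theorem}

Only the residuals change in the proof; see the end of Supplementary Material~\ref{app:proof}.

\section{Conclusions and Future Work}

Training a single nonlinear layer is a relaxed form of Cimmino's method for the linear system~\eqref{eq:system}. This explains both why training converges and why the outputs lie in the $\phi$-span of the examples. It also explains the scale $1/(nd)$ of the learning rate: $n$ moves are averaged, and each example has squared norm less than $d$.

The argument depends on the weights that fit one example forming a hyperplane. This is no longer true with several trained layers, and it would be interesting to find an equally direct explanation of the attractors that~\cite{RYBU} observes in deep autoencoders.

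\appendix

\section{Proof of Convergence}
\label{app:proof}

Fix a row, and let $a^*$ be the corresponding row of $A^*$. Thus $a^* \in V$ and $\ip{a^*}{x^{(i)}} = z_i$ for all $i$. In the lemma, $\lambda_i = 1$ corresponds to projection onto the hyperplane $\ip{a}{x^{(i)}} = z_i$, and $\lambda_i = 2$ to reflection in it.

\begin{lemma}
Let $r_1, \dots, r_n$ be any continuous functions with $r_i(z_i) = 0$ and
\begin{equation}
\label{eq:relax}
0 < \lambda_i(u) := n\gamma \|x^{(i)}\|^2\, \frac{r_i(u)}{u - z_i} < 2
\qquad \text{whenever } 0 < |u - z_i| \le \|a^*\|\,\|x^{(i)}\| .
\end{equation}
Then the iteration~\eqref{eq:update} converges to $a^*$.
\end{lemma}

\begin{proof}
One step of~\eqref{eq:update} is the continuous map $T = \frac1n \sum_i T_i$ from $V$ to $V$, where
\[
T_i(a) = a - n\gamma\, r_i(u_i)\, x^{(i)}, \qquad u_i = \ip{a}{x^{(i)}} .
\]
The compact ball $B = \{a \in V : \|a - a^*\| \le \|a^*\|\}$ contains $a^{(0)} = 0$. Let $a \in B$ with $a \neq a^*$. Then $u_i - z_i = \ip{a - a^*}{x^{(i)}}$ has absolute value at most $\|a^*\|\,\|x^{(i)}\|$. If it is zero, then $T_i(a) = a$. Otherwise
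\[
T_i(a) - a^* = (a - a^*) - \lambda_i(u_i)\, \frac{\ip{a - a^*}{x^{(i)}}}{\|x^{(i)}\|^2}\, x^{(i)} .
\]
So the nonzero component of $a - a^*$ along $x^{(i)}$ is multiplied by $1 - \lambda_i(u_i) \in (-1,1)$, the orthogonal component is unchanged, and $T_i(a)$ is strictly closer to $a^*$ than $a$ is. This happens for at least one $i$, because $a - a^*$ is a nonzero vector in the span of the $x^{(i)}$. By the triangle inequality,
\begin{equation}
\label{eq:closer}
\|T(a) - a^*\| \le \frac1n \sum_{i=1}^n \|T_i(a) - a^*\| < \|a - a^*\| .
\end{equation}
Also $T(a^*) = a^*$. Hence the iterates stay in $B$, and their distances to $a^*$ decrease to a limit $\rho$. A cluster point $b \in B$ of the iterates satisfies $\|b - a^*\| = \rho = \|T(b) - a^*\|$ by continuity. By~\eqref{eq:closer} this forces $b = a^*$, so $\rho = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every case $r_i$ is continuous and vanishes at $z_i$. Put $w_i(u) = r_i(u)/(u - z_i)$ for $u \ne z_i$. Assumption~\ref{ass}(a) gives $0 < \|x^{(i)}\|^2 < d$. So the lemma applies as soon as
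\[
0 < w_i \le K \ \text{ on the range in~\eqref{eq:relax}} \qquad \text{and} \qquad 0<\gamma \le \frac{2}{Knd} .
\]
For the residuals~\eqref{eq:residual}, $w_i(u)$ is the slope of the chord from $z_i$ to $u$ divided by the slope of the chord from $z_i$ to $0$. This ratio is positive, because in each case the function used in~\eqref{eq:residual} is strictly monotone. It is unchanged if the graph of that function is shifted vertically or reflected in either axis. It remains to find $K$.

\emph{Case (i).} Since $\phi$ is differentiable at $z_i$, the function $w_i$ extends continuously to $\R$. It is therefore bounded on the range in~\eqref{eq:relax}. Take for $K$ a bound valid for all examples and rows.

\emph{Case (ii): $K = 1$.} If $z_i \notin J$, then $w_i = 1$. Otherwise, after shifting and reflecting, $\phi(0) = 0$ and $\phi$ is increasing and concave on $J = [0,m]$. Write $\phi$ also for the continued function. The quotient $\phi(u)/u$ is nonincreasing on $(0,m]$, equals $s_i$ at $z_i$, and equals $\phi(m)/m \le s_i$ outside $J$. Therefore
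\begin{equation}
\label{eq:chord}
\phi(u) \ge s_i u \ \text{ for } u < z_i, \qquad \phi(u) \le s_i u \ \text{ for } u > z_i .
\end{equation}
Subtracting $\phi(z_i) = s_i z_i$ and dividing by $s_i(u - z_i)$ gives $w_i(u) \le 1$.

\emph{Case (iii): $K = 2$.} After shifting and reflecting, $\phi$ is odd and increasing, and $z_i > 0$. For $u \ge 0$, concavity again gives~\eqref{eq:chord}, so $w_i(u) \le 1$. For $u<0$ we have $w_i(u) \le 2$, because
\[
\phi(z_i) - \phi(u) = \phi(z_i) + \phi(-u) \le 2\phi(z_i - u) \le 2 s_i (z_i - u). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Discard any zero examples, which do not contribute to the gradient. Gradient descent with constant learning rate $\gamma$ is~\eqref{eq:update} with $r_i(u) = \phi'(u)(\phi(u) - y_i)$. By the mean value theorem, $r_i(u)/(u - z_i) = \phi'(u)\phi'(\xi)$ for some $\xi$ between $u$ and $z_i$. This is positive and bounded on bounded sets, so~\eqref{eq:relax} holds for all sufficiently small $\gamma>0$.
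\end{proof}

\section{Counterexamples to the Unqualified Statements}
\label{app:examples}

In every example $n = 2$, $d = 3$, all entries lie in $(0,1)$, $\phi(0) = 0$, and $\phi$ is increasing and strictly concave on the interval $J = [0,m]$ of each row. So Assumption~\ref{ass} holds. The iteration is~\eqref{eq:update} with the unmodified residuals~\eqref{eq:residual}.

\begin{example}[No solution]
\label{ex:solvable}
Let $\phi = \tanh$, $x^{(1)} = (\frac14, \frac14, \frac14)$ and $x^{(2)} = 2x^{(1)}$. A solution of~\eqref{eq:system} would give $\phi^{-1}(\frac12) = 2\phi^{-1}(\frac14)$. But $\tanh\big(2\phi^{-1}(\frac14)\big) = \frac{8}{17} \ne \frac12$.
\end{example}

\begin{example}[Leaving the interval]
\label{ex:leave}
Let $x^{(1)} = (\frac12, \frac14, \frac14)$ and $x^{(2)} = (\frac12, \frac12, \frac12)$, which are linearly independent. In the first row $z_1 = z_2 = m$, so the first row of any solution of~\eqref{eq:system} has $a_2 + a_3 = 0$. One step of the iteration is
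\[
T(a) = a + 2m\gamma \sum_{i=1}^2 \Big( \tfrac12 - \phi\big(\ip{a}{x^{(i)}}\big) \Big)\, x^{(i)} .
\]
The first step makes $a_2 + a_3$ positive. A later step can decrease it only if some $\phi(\ip{a}{x^{(i)}})$ exceeds $\frac12$, which requires a pre-activation outside $J$.

The activation $\phi(u) = u - u^2/2$, for which $J = [0,1]$, never exceeds $\frac12$. So there is no $\gamma>0$ for which its iteration converges to a solution of~\eqref{eq:system}.

For $\phi = \tanh$ and $0<\gamma \le \frac16$, the iteration converges by Theorem~\ref{thm:main}(iii). So a pre-activation does leave $J$, and some entry of $a^{(t)}$ decreases at some step. The proof in~\cite{RYBU} asserts that neither happens.
\end{example}

\begin{example}[Divergence for an increasing activation]
\label{ex:step}
Keep the data of Example~\ref{ex:leave}, fix any $0<\gamma \le \frac16$, and let $m = \tanh^{-1}(\frac12)$. For $M \ge 1$, the function
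\[
\phi_M(u) = \tanh u + M \max(u - m, 0)^3 + M \min(u, 0)^3
\]
has a continuous positive derivative and equals $\tanh$ on $J$. Its first-row iterates therefore agree with those of $\tanh$ up to and including the first time $t_0$ at which a pre-activation lies outside $J$. Since $|\phi_M(u) - \frac12| \ge M \dist(u, J)^3$ and the examples are linearly independent,
\[
\|T(a) - a\| \ge cM \max_i\, \dist\big(\ip{a}{x^{(i)}}, J\big)^3
\]
with $c>0$ independent of $M$. Now $\max_i |\ip{a}{x^{(i)}}|$ is a norm on $V$. So there is an $R>0$, independent of $M$, such that the right side is at least $3\|a\|$ for all $a \in V$ with $\|a\| \ge R$. For such $a$ we get $\|T(a)\| \ge 2\|a\|$. For large $M$, the displayed bound at $a^{(t_0)}$ gives $\|a^{(t_0+1)}\| \ge R$, and the iteration diverges.
\end{example}

\begin{example}[Smaller rank]
\label{ex:rank}
Let $\phi = \tanh$, $x^{(1)} = \phi\big((1,2,2)\big)$ and $x^{(2)} = \phi\big((2,4,4)\big)$. The ratio $\tanh(2u)/\tanh u = 2/(1 + \tanh^2 u)$ takes different values at $u = 1$ and $u = 2$. So $\dim V = 2$ and~\eqref{eq:system} is solvable, whereas $\rank A^* = \dim W = 1$.
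\end{example}

\end{document}
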